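# A solvability criterion for evolutionary quasi-variational inequalities with time-averaged elastic demand

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the dynamic traffic problem in which the travel demand is a time average of a function of the equilibrium flow. The data are continuous and the demands lie strictly between the capacity bounds. We show that two roads with a linear monotone cost and an analytic demand law may have no equilibrium. We then characterize the costs and capacities for which every demand law has an equilibrium, when the law may depend on the averaging time or, equivalently, when one isolated road is added to the network. The condition is that, at almost every time, the static solution map contains a multifunction with nonempty values which is lower semicontinuous in the demand. For linear monotone costs we derive an algebraic criterion.

**Keywords** Elastic traffic equilibrium · Evolutionary quasi-variational inequalities · Nonexistence · Continuous selections · Mosco convergence

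## 1 Introduction

In the elastic traffic model of Raciti and Scrimali [14], the demand at time $t$ is the average $\frac1T\int_0^T\rho(t,H(\tau))\,d\tau$ along the unknown flow $H$. Barbagallo [2] proved that the solutions are continuous when the cost is strongly monotone. Existence is drawn there from Ref. [14] and from Tan's theorem [15], on a compact subset of $L^2$. Aussel and Cotrina [1] later gave sufficient conditions for existence with quasimonotone costs. With an inelastic demand, every continuous cost has an equilibrium. This suggests a question which does not seem to have been raised: *which costs have an equilibrium however the demand reacts to the flow?*

Monotonicity is not enough, even for analytic data on two roads (Theorem 2). The right condition is the lower half of Mosco convergence, imposed on the static solution sets as functions of the demand. At almost every time, these sets must contain a lower semicontinuous multifunction with nonempty values. For continuous data and strictly feasible demand laws, this condition is sufficient (Theorem 3). It is necessary for solvability under all such laws once they can tell at what time a flow occurs, and one isolated road is enough for that (Theorem 4). For monotone costs, the condition says that a static equilibrium can be chosen continuously in the demand.

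Once a measurability question is settled, sufficiency is a standard use of Fryszkowski's selection theorem [6]. The main contribution is the converse. Its closest relatives concern games with a continuum of players. There pure equilibria may fail to exist on the Lebesgue interval [12], and the spaces of players on which all games are solvable have been characterized [8]. Here the space is the Lebesgue interval, and we characterize the individual response multifunctions.

Section 2 contains the model and the two-road example. Sufficiency is proved in Sect. 3 and necessity in Sect. 4. In Sect. 5 we verify the condition for separable nondecreasing link costs and for costs with finitely many static equilibria, and we determine which nonnegative definite matrices guarantee it.

## 2 The elastic dynamic model

We rescale time so that $T=1$. The network has $m$ paths, partitioned into $l$ nonempty classes according to their Origin-Destination (O/D) pair, and $\Phi$ is the pair-path incidence matrix. Throughout the paper,
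$$\lambda,\mu\in C([0,1],\mathbb R^m_+),\qquad \lambda<\mu,\qquad C\in C([0,1]\times\mathbb R^m_+,\mathbb R^m_+),$$
with inequalities read componentwise. We fix a cube $Y=[0,M]^m$, $M\ge3$, containing every $\mu(t)$. The strictly feasible demands at time $t$ form the open box
$$\Omega(t)=\{d\in\mathbb R^l:\ \Phi\lambda(t)<d<\Phi\mu(t)\}.$$
For $d\in\Omega(t)$, the feasible flows and the static equilibria are
$$K(t,d)=\{F:\ \lambda(t)\le F\le\mu(t),\ \Phi F=d\},$$
$$S(t,d)=\{F\in K(t,d):\ \langle C(t,F),F'-F\rangle\ge0\ \ \forall F'\in K(t,d)\}.$$

**Definition 1** A *demand law* is a continuous map $\rho:[0,1]\times Y\to\mathbb R^l$ with $\rho(t,F)\in\Omega(t)$. A *dated demand law* is a continuous map $\rho:[0,1]^2\times Y\to\mathbb R^l$ with $\rho(t,\tau,F)\in\Omega(t)$.

Demand laws have the form used in Refs. [2,14]. We regard them as dated laws independent of $\tau$. Let $\mathcal H$ be the set of measurable maps $[0,1]\to Y$, with the $L^1$ distance. For $H\in\mathcal H$ put
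$$d_H(t)=\int_0^1\rho(t,\tau,H(\tau))\,d\tau,\qquad \mathbf K(H)=\{F\in\mathcal H:\ F(t)\in K(t,d_H(t))\text{ a.e.}\}.$$
An *equilibrium* is a solution of the quasi-variational inequality
$$H\in\mathbf K(H):\qquad\int_0^1\langle C(t,H(t)),F(t)-H(t)\rangle\,dt\ge0\quad\forall F\in\mathbf K(H).$$
Equivalently (see Ref. [2], Sect. 2),
$$H(t)\in S(t,d_H(t))\quad\text{a.e. in }[0,1].\tag{1}$$

**Lemma 1** *The sets $K(t,d)$ depend continuously on $(t,d)$ in the Hausdorff distance. The multifunction $S$ is upper semicontinuous with nonempty compact values. The sets $S(t,d)$ are convex when $C(t,\cdot)$ is monotone.*

*Proof* We use three classical facts (see Ref. [5]). Hoffman's error bound gives the continuity of $K$. Hence $S$ has a relatively closed graph, and its values lie in the compact set $Y$. They are nonempty by the Hartman–Stampacchia theorem, and convex in the monotone case by Minty's lemma. □

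A multifunction $G$ is *lower semicontinuous* if $\operatorname{dist}(y,G(d_n))\to0$ whenever $d_n\to d$ and $y\in G(d)$. This is the first of the two requirements of Mosco convergence. Our condition is the following.

**(L)** For a.e. $t$ there is a lower semicontinuous multifunction $G_t$ on $\Omega(t)$ such that $\emptyset\ne G_t(d)\subseteq S(t,d)$ for every $d\in\Omega(t)$.

No regularity in $t$ is required of $G_t$.

Let $\mathcal L$ and $\mathcal B$ denote the Lebesgue and Borel σ-algebras, and $|E|$ the Lebesgue measure of $E$. We use the measurable projection and selection theorems [4]: a set in $\mathcal L\otimes\mathcal B(\mathbb R^k)$ has a measurable projection on $[0,1]$, and it contains the graph of a measurable function defined on that projection. A subset of $L^1$ is *decomposable* if, together with $H$ and $H'$, it contains $1_EH+1_{E^c}H'$ for every $E\in\mathcal L$.

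**Theorem 1** (see Ref. [6]) *A lower semicontinuous multifunction from a compact metric space to $L^1([0,1],\mathbb R^m)$, with nonempty closed decomposable values, has a continuous selection.*

We first show that an equilibrium may fail to exist for a monotone cost. Consider two parallel roads, so that $m=2$ and $l=1$, with $\lambda=0$, $\mu=(3,3)$, $Y=[0,3]^2$ and
$$C_1(t,F)=F_1+b(t),\qquad C_2(t,F)=2F_1+F_2.\tag{2}$$
The quadratic form of the linear part is $(F_1+F_2)^2$, so the cost is monotone. On $K(t,d)$ we have $C_2-C_1=d-b(t)$. Hence, for $0<d<3$,
$$S(t,d)=\begin{cases}\{(0,d)\},&d<b(t),\\ K(t,d),&d=b(t),\\ \{(d,0)\},&d>b(t).\end{cases}\tag{3}$$

**Theorem 2** *For the cost (2) with $b(t)=1+t$, the demand law*
$$\rho(t,F)=1+t+10^{-4}\Big(F_1F_2-(F_1-F_2)\,e^{t(F_1+F_2)}\Big)$$
*has no equilibrium.*

*Proof* On $[0,1]\times Y$ we have $|\rho-b|\le10^{-4}(9+3e^6)<1$ and $|\partial_t\rho-1|\le9\cdot10^{-4}e^6<1$. So $\rho$ takes values in $(0,3)$, and every $d_H$ is strictly increasing. Suppose that $H$ is an equilibrium, and put $d=d_H$ and $w=H_1-H_2$. Then
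$$d(t)-b(t)=10^{-4}(c-g(t)),\qquad c=\int_0^1H_1H_2\,d\tau,\qquad g(t)=\int_0^1w(\tau)e^{t\,d(\tau)}\,d\tau,$$
and $g$ is an entire function.

If $d\equiv b$, then $g\equiv c$ on $\mathbb R$. Letting $t\to-\infty$ gives $c=0$. Differentiating at $0$ gives $\int w(\tau)(1+\tau)^k\,d\tau=0$ for all $k\ge0$, so $w=0$. But then $H_1=H_2=b/2$ and $c>0$, a contradiction.

Otherwise $d-b$ has finitely many zeros in $[0,1]$. By (3), $c=0$ and $\operatorname{sgn}w=-\operatorname{sgn}g$ a.e. Let $\tau_1<\dots<\tau_n$, $n\ge0$, be the points of $(0,1)$ where $g$ changes sign. Replacing $(w,g)$ by $(-w,-g)$ if needed, assume that $w>0$ a.e. near $1$. Since $d$ is increasing,
$$\Big[\prod_{i=1}^n\big(\partial_t-d(\tau_i)\big)\Big]g(t)=\int_0^1w(\tau)\prod_{i=1}^n\big(d(\tau)-d(\tau_i)\big)\,e^{t\,d(\tau)}\,d\tau>0\quad\text{for all }t.\tag{4}$$
On the other hand, $g$ takes alternating signs at $n+1$ increasing points, the last sign being negative. If a function $f$ has this property with $k+1\ge2$ points, then $f'-af$ has it with $k$ points, by the mean value theorem for $e^{-at}f$. After $n$ steps we find a point where the left side of (4) is negative, again a contradiction. □

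The last step is the classical argument behind Descartes' rule of signs.

*Remark 1* On the same network an equilibrium, even a unique one, can be arbitrarily irregular. Given a measurable $h:[0,1]\to[0,\frac12]$, take the analytic dated law
$$\rho(t,\tau,F)=1+t+\tfrac1{20}\Big(\int_0^1e^{ts}h(s)\,ds-e^{t\tau}F_1\Big).$$
Then $(h,b-h)$ is an equilibrium. By (3), any equilibrium satisfies $(d_H-b)(H_1-h)\ge0$. Integration gives $\sum_k\frac1{k!}\big(\int\tau^k(H_1-h)\,d\tau\big)^2\le0$, so $H=(h,b-h)$.

## 3 Existence for evolutionary quasi-variational inequalities

We first normalize the demands. Let $\Omega=(-1,1)^l$, and let $a_t$ be the coordinatewise increasing affine map of $\mathbb R^l$ which carries $\Omega$ onto $\Omega(t)$. Put
$$\Sigma(t,x)=S(t,a_t(x)),\qquad \pi(t,F)=a_t^{-1}(\Phi F).$$
Dated laws correspond, through $\rho=a_t(r)$, to continuous maps $r:[0,1]^2\times Y\to\Omega$. Problem (1) becomes
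$$H(t)\in\Sigma(t,x_H(t))\ \text{ a.e.},\qquad x_H(t)=\int_0^1r(t,\tau,H(\tau))\,d\tau.\tag{5}$$
Every solution satisfies $\pi(t,H(t))=x_H(t)$ a.e.

We construct the largest lower semicontinuous part of $\Sigma(t,\cdot)$ by a measurable version of Brown's derived mappings [3]. Let $\mathcal V$ be the countable family of closed balls of $\mathbb R^m$ with rational centre and positive rational radius. For $V\in\mathcal V$ and countable ordinals $\alpha$, we define sets $U_V^\alpha(t)\subseteq W^\alpha_V(t)\subseteq\Omega$ by recursion. The set $U^\alpha_V(t)$ is the union of
$$\{x\in\Omega:\ \Sigma(t,x)\cap V=\emptyset\}\tag{6}$$
and of the countably many sets
$$W^{\alpha_1}_{V_1}(t)\cap\dots\cap W^{\alpha_k}_{V_k}(t),\qquad\text{where }\alpha_i<\alpha,\quad V_i\in\mathcal V,\quad V\subseteq\bigcup_{i=1}^k\operatorname{int}V_i.\tag{7}$$
The set $W^\alpha_V(t)$ is the closure of $U^\alpha_V(t)$ in $\Omega$.

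These sets increase with $\alpha$. By induction, their graphs belong to $\mathcal L\otimes\mathcal B$. Indeed, (6) has an open graph. Moreover, $x\in W^\alpha_V(t)$ exactly when $U^\alpha_V(t)$ meets every rational open box containing $x$, so the projection theorem applies.

For each $V$ and each rational open box $O$, the number $|\{t:W^\alpha_V(t)\cap O\ne\emptyset\}|$ is nondecreasing in $\alpha$. It is therefore constant from some countable ordinal on. As there are countably many pairs $(V,O)$, there is a countable ordinal $\gamma$ such that, for a.e. $t$,
$$W_V^{\gamma+1}(t)=W^\gamma_V(t)\quad\text{for all }V\in\mathcal V.\tag{8}$$
Fix $V_0\in\mathcal V$ containing $Y$, and define
$$R(t,x)=\mathbb R^m\setminus\bigcup\{\operatorname{int}V:\ x\in W^\gamma_V(t)\},\qquad \mathcal T=\{t:\ W^\gamma_{V_0}(t)\ne\emptyset\}.$$
Then $\mathcal T$ is measurable, and $R$ has closed values and a graph in $\mathcal L\otimes\mathcal B\otimes\mathcal B$. By (6), $R\subseteq\Sigma$.

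**Lemma 2** *For a.e. $t$, $R(t,\cdot)$ is lower semicontinuous. If (L) holds, then for a.e. $t$ all its values are nonempty. If (L) fails, then $|\mathcal T|>0$.*

*Proof* Fix $t$ satisfying (8). If $R(t,x)\cap V=\emptyset$, then $x\in U_V^{\gamma+1}(t)$ by the compactness of $V$. Hence
$$x\notin W^\gamma_V(t)\ \Longrightarrow\ R(t,x)\cap V\ne\emptyset.\tag{9}$$
Let $y\in R(t,x)\cap\operatorname{int}V$. Then $x$ lies outside the relatively closed set $W^\gamma_V(t)$, so $R(t,x')$ meets $V$ for all $x'$ near $x$. Since $V$ may be arbitrarily small, $R(t,\cdot)$ is lower semicontinuous. If $|\mathcal T|=0$, then (9) with $V=V_0$ shows that (L) holds.

Now let $G\subseteq\Sigma(t,\cdot)$ be lower semicontinuous. We claim that $G(x)$ misses $\operatorname{int}V$ whenever $x\in W^\alpha_V(t)$. Assume this for all ordinals below $\alpha$. By (6) and (7), $G(x)$ misses $V$ for $x\in U^\alpha_V(t)$. The set $\{x:G(x)\cap\operatorname{int}V=\emptyset\}$ is closed in $\Omega$, and the claim follows. Thus $G\subseteq R(t,\cdot)$, which gives the remaining assertion. □

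**Theorem 3** *If (L) holds, then every dated demand law, and in particular every demand law, has an equilibrium.*

*Proof* Let $X$ be the closed convex hull in $C([0,1],\mathbb R^l)$ of the compact set $\{r(\cdot,\tau,F):\tau\in[0,1],\,F\in Y\}$. It is compact, and its elements take values in $\Omega$. The map $H\mapsto x_H$ sends $\mathcal H$ into $X$, and it is continuous because $r$ is uniformly continuous.

For $x\in X$, let $\mathcal R(x)$ be the set of $H\in\mathcal H$ with $H(t)\in R(t,x(t))$ a.e. It is closed and decomposable, and it is nonempty by Lemma 2 and measurable selection. If $x_n\to x$ and $H\in\mathcal R(x)$, then measurable selection, Lemma 2 and dominated convergence give
$$\operatorname{dist}_{L^1}(H,\mathcal R(x_n))=\int_0^1\operatorname{dist}\big(H(t),R(t,x_n(t))\big)\,dt\to0.$$
By Theorem 1, $\mathcal R$ has a continuous selection $h$. Schauder's theorem provides $x\in X$ with $x=x_{h(x)}$, and $h(x)$ solves (5). □

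*Remark 2* If $S$ is single-valued, then Lemma 1 and (1) show that every equilibrium has a continuous representative. For strictly feasible laws, this recovers the conclusion of Ref. [2] on elastic traffic equilibria, without assuming a compact set of flows.

## 4 Necessity of the lower semicontinuity condition

Let $\mathcal P$ be the compact metrizable space of probability measures on $[0,1]\times Y$, with the weak topology. For $H\in\mathcal H$, let $\delta_H\in\mathcal P$ be the distribution of $\tau\mapsto(\tau,H(\tau))$. In this section $\mathbb R^l$ carries the maximum norm $|\cdot|_\infty$.

The demand $x_H$ is a linear function of $\delta_H$. The first lemma shows that, at equilibrium and outside a given interval, it can nevertheless reproduce any small continuous function of $\delta_H$. The flow on that interval stores intermediate results, which the average then reads. The approximation step borrows the Stone–Weierstrass argument used for layered networks in Ref. [10].

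**Lemma 3** *Let $J\subseteq(0,1)$ be an open interval, let $x^*:[0,1]\to\Omega$ be continuous, and put $\varepsilon=|J|(1-\|x^*\|_\infty)/50$. For every continuous $\Psi:\mathcal P\times[0,1]\to\mathbb R^l$ with $\|\Psi\|_\infty\le\varepsilon$, there is a continuous $r:[0,1]^2\times Y\to\Omega$ such that every solution of (5) satisfies*
$$x_H(t)=x^*(t)+\Psi(\delta_H,t)\quad\text{for all }t\notin J.$$

*Proof* Put $\xi(t,F)=\pi_1(t,F)-x^*_1(t)$ and $\theta(s)=\min\{1,\max\{0,s\}\}$.

*Step 1.* Let $I\subseteq J$ be an open interval, let $\Theta:\mathcal P\times[0,1]\to\mathbb R^l$ be continuous, and let $\eta>0$. We construct a continuous $\widetilde\Theta$ with $\|\widetilde\Theta-\Theta\|_\infty\le\eta$, and continuous maps $k$ and $q$ from $[0,1]^2\times Y$ to $\mathbb R$ and $\mathbb R^l$ respectively, with two properties:

(i) $k(t,\tau,F)=0$ for $t\notin I$, $\ \|k\|_\infty\le\eta$, and $\|q\|_\infty\le4\|\Theta\|_\infty/|I|$.

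(ii) If $H\in\mathcal H$ satisfies $\xi(t,H(t))=\int k(t,\tau,H(\tau))\,d\tau$ a.e. in $I$, then $\int q(t,\tau,H(\tau))\,d\tau=\widetilde\Theta(\delta_H,t)$ for all $t$.

Choose a continuous probability density $w_0\le4/|I|$ with compact support in the open right half of $I$, and let $\omega(s)=\int_0^sw_0$. Choose $\sigma_1,\dots,\sigma_n\in\mathcal P$ and a continuous partition of unity $p_1,\dots,p_n$ on $\mathcal P$ such that
$$p_j(\sigma)>0\ \Longrightarrow\ \|\Theta(\sigma,\cdot)-\Theta(\sigma_j,\cdot)\|_\infty\le\eta/3.$$
Define $\varphi:\mathbb R\times[0,1]\to\mathbb R^l$ by $\varphi(j,t)=\Theta(\sigma_j,t)$, making it affine in the first variable between consecutive integers and constant on each side of $[1,n]$. With $P_0=0$, $P_j=p_1+\dots+p_j$ and $h>0$, set
$$u_0(\sigma,s)=1+\sum_{j=1}^{n-1}\theta\Big(\frac{\omega(s)-P_j(\sigma)}h\Big).$$
If $P_{j-1}(\sigma)+h\le\omega(s)\le P_j(\sigma)$, then $u_0(\sigma,s)=j$ and $p_j(\sigma)>0$. Under $w_0(s)\,ds$ the variable $\omega(s)$ is uniform on $[0,1]$, so the remaining values of $s$ have mass at most $nh$. For small $h$, therefore, $\int w_0(s)\varphi(u_0(\sigma,s),t)\,ds$ is uniformly within $2\eta/3$ of $\Theta(\sigma,t)$.

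The functions
$$u(\sigma,s)=\sum_{i=1}^Nc_i(s)\exp\Big(\int f_i\,d\sigma\Big),\qquad c_i\in C([0,1]),\quad f_i\in C([0,1]\times Y),$$
form an algebra which contains the constants and separates points. Since $\varphi$ is uniformly continuous, we can choose such a $u$ so close to $u_0$ that
$$\widetilde\Theta(\sigma,t)=\int_0^1w_0(s)\,\varphi(u(\sigma,s),t)\,ds$$
is uniformly within $\eta$ of $\Theta$.

Choose continuous probability densities $w_1,\dots,w_N$ with disjoint compact supports in the open left half of $I$. Choose continuous functions $\beta_0,\dots,\beta_N$ with disjoint supports in $I$, such that $\beta_i=1$ on the support of $w_i$. Define
$$k(t,\tau,F)=\varepsilon_1\sum_{i=1}^N\beta_i(t)f_i(\tau,F)+\varepsilon_2\,\beta_0(t)\sum_{i=1}^Nc_i(t)\,w_i(\tau)\,e^{\xi(\tau,F)/\varepsilon_1},$$
$$q(t,\tau,F)=w_0(\tau)\,\varphi\big(\xi(\tau,F)/\varepsilon_2,\,t\big).$$
Taking first $\varepsilon_1>0$ and then $\varepsilon_2>0$ small gives (i). If $H$ is as in (ii), then $\xi(t,H(t))=\varepsilon_1\int f_i\,d\delta_H$ a.e. on the support of $w_i$, for $i\ge1$. Consequently $\xi(t,H(t))=\varepsilon_2u(\delta_H,t)$ a.e. on the support of $w_0$, and (ii) follows.

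*Step 2.* In the middle third of $J$, take disjoint open intervals $I_n$ of length $2^{-n}|J|/3$, $n\ge1$. Start from $\Theta_1=\Psi$. Apply Step 1 to $I_n$, $\Theta_n$ and $\eta=4^{-n}\varepsilon$, obtaining $\widetilde\Theta_n,k_n,q_n$, and put $\Theta_{n+1}=\Theta_n-\widetilde\Theta_n$. Then
$$\|\Theta_n\|_\infty\le4^{1-n}\varepsilon,\qquad\sum_n\widetilde\Theta_n=\Psi,\qquad\|q_n\|_\infty\le48\cdot2^{-n}\varepsilon/|J|.$$
Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $0$ on the middle third of $J$ and to $1$ outside $J$. Set
$$r(t,\tau,F)=x^*(t)+\chi(t)\sum_nq_n(t,\tau,F)+\sum_nk_n(t,\tau,F)\,(1,0,\dots,0).$$
The series converge uniformly and $|r-x^*|_\infty\le49\varepsilon/|J|$. So $r$ is continuous with values in $\Omega$. A solution of (5) satisfies the hypothesis of (ii) on every $I_n$. Summing the conclusions proves the lemma. □

The next lemma is a version of Lusin's theorem which treats all flows at once. A space is *zero-dimensional* if its clopen sets form a base.

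**Lemma 4** *For every $\eta\in(0,1)$ there are a compact zero-dimensional set $Z\subseteq\mathcal P\times[0,1]$, a subset $\Lambda\subseteq Z$ and a continuous map $e:\Lambda\to Y$ with the following property. For each $H\in\mathcal H$, the relations*
$$(\delta_H,t)\in\Lambda,\qquad e(\delta_H,t)=H(t)\tag{10}$$
*hold for all $t$ outside a set of measure at most $\eta$.*

*Proof* If $\delta_{H_n}\to\delta_H$ and $G:[0,1]\to Y$ is continuous, then $\|H_n-G\|_1\to\|H-G\|_1$. Hence $\limsup\|H_n-H\|_1\le2\|H-G\|_1$, which can be made arbitrarily small. Thus $H$ is a well-defined continuous function of $\delta_H$.

For $n\ge1$, cover $\mathcal H$ by open balls of radius $4^{-n-1}\eta$ centred at continuous maps. Averaging the centres with a locally finite partition of unity gives a continuous $g_n:\mathcal H\times[0,1]\to Y$ with $\|g_n(H,\cdot)-H\|_1\le4^{-n-1}\eta$. These errors are summable, so $g_n(H,t)\to H(t)$ a.e. By Chebyshev's inequality, the condition
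$$\|g_{n+1}(H,t)-g_n(H,t)\|\le2^{-n}\quad\text{for all }n\ge1\tag{11}$$
fails on a set of times of measure at most $\eta/2$.

Let $f_0=0$, and let $f_1,f_2,\dots:\mathcal P\to[0,1]$ be continuous functions which separate points. For $n\ge0$, choose a compact nowhere dense set $\Gamma_n\subseteq[0,2]$ with $|[0,2]\setminus\Gamma_n|\le2^{-n-2}\eta$. Put
$$Z=\{(\sigma,t):\ t+f_n(\sigma)\in\Gamma_n\text{ for all }n\ge0\}.$$
This compact set embeds in $\prod_n\Gamma_n$, so it is zero-dimensional. For each $\sigma$, the times $t$ with $(\sigma,t)\notin Z$ form a set of measure at most $\eta/2$.

Let $\Lambda$ consist of the points $(\delta_H,t)\in Z$ satisfying (11), and put $e(\delta_H,t)=\lim_ng_n(H,t)$. The limit is uniform on $\Lambda$, so $e$ is continuous. □

We now show that a small change of the demand can exclude all the values of such a map $e$ at once.

**Lemma 5** *Let $\alpha$ be a countable ordinal, $V\in\mathcal V$ and $E\in\mathcal L$. Let $x:E\to\Omega$ be measurable with $x(t)\in W_V^\alpha(t)$. Let $Z$ be a compact zero-dimensional metric space, $\Lambda\subseteq Z$, and $e:\Lambda\to V$ continuous. Then for every $\varepsilon>0$ there is $\psi:E\times Z\to\Omega$, measurable in $t$ and continuous in $z$, such that $|\psi(t,z)-x(t)|_\infty\le\varepsilon$ and*
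$$e(z)\notin\Sigma(t,\psi(t,z))\quad\text{for all }t\in E,\ z\in\Lambda.$$

*Proof* We argue by induction on $\alpha$. Select measurably $x'(t)\in U^\alpha_V(t)$ with $|x'(t)-x(t)|_\infty<\varepsilon/2$. After a countable measurable partition of $E$, we may assume that $x'(t)$ lies in the same one of the sets (6), (7) for all $t\in E$.

In case (6), which is the only one when $\alpha=0$, take $\psi(t,z)=x'(t)$.

In case (7), every point of $\Lambda$ has a clopen neighbourhood in $Z$ whose intersection with $\Lambda$ is mapped by $e$ into a single $V_i$. Passing to a countable subcover and taking successive differences, we obtain disjoint clopen sets $Z_1,Z_2,\dots$ which cover $\Lambda$ and satisfy $e(\Lambda\cap Z_n)\subseteq V_{i(n)}$. Since $x'(t)\in W^{\alpha_{i(n)}}_{V_{i(n)}}(t)$, the induction hypothesis applies to $x'$ on $Z_n$ with tolerance $2^{-n}\varepsilon$, and gives a map $\psi_n$. Put $\psi=\psi_n$ on $E\times Z_n$, and $\psi(t,z)=x'(t)$ elsewhere. Then $\psi(t,\cdot)-x'(t)$ is a uniformly convergent sum of continuous functions on $Z$, and $\psi$ has the required properties. □

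By the *enlarged network* we mean the given one together with an isolated road. This is a new O/D pair with a single path, whose flow $z$ has bounds $0$ and $3$, has cost $z$, and does not affect the other costs. We can now prove the main result.

**Theorem 4** *Let $C$ and $\lambda<\mu$ be continuous. The following are equivalent:*

(a) *condition (L) holds;*

(b) *every dated demand law has an equilibrium;*

(c) *every demand law on the enlarged network has an equilibrium.*

*If $C(t,\cdot)$ is monotone for a.e. $t$, they are also equivalent to:*

(d) *for a.e. $t$, $S(t,\cdot)$ has a continuous selection on $\Omega(t)$.*

*Proof* The static solution sets of the enlarged network are $S(t,d)\times\{z\}$. They inherit (L), so Theorem 3 shows that (a) implies (c).

Assume (c), and let $\rho$ be a dated law. With $\theta$ as in the proof of Lemma 3, the formula
$$\rho^+(t,(F,z))=\big(\rho(t,\theta(z-1),F),\ 1+t\big)$$
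defines a demand law on the enlarged network. An equilibrium $(H,z)$ for it has $z(\tau)=1+\tau$, so $H$ is an equilibrium for $\rho$. Thus (c) implies (b).

Suppose now that (a) fails. By Lemma 2, $|\mathcal T|>0$. Choose an open interval $J\subseteq(0,1)$ with $0<|J|<|\mathcal T|$. Measurable selection, Lusin's theorem and Tietze's theorem give a compact set $E\subseteq\mathcal T\setminus J$ of positive measure and a continuous $x^*:[0,1]\to\Omega$ with $x^*(t)\in W^\gamma_{V_0}(t)$ on $E$.

Let $\varepsilon$ be as in Lemma 3, and let $Z,\Lambda,e$ be given by Lemma 4 with $\eta=|E|/2$. Apply Lemma 5 to $\gamma$, $V_0$ and $x^*|_E$ to obtain $\psi$. By Lusin's theorem for the map $t\mapsto\psi(t,\cdot)\in C(Z,\mathbb R^l)$, there is a compact $E'\subseteq E$ with $|E'|>\eta$ such that $\psi$ is continuous on $E'\times Z$. On the compact set $Z\cap(\mathcal P\times E')$ define
$$\Psi(\sigma,t)=\psi\big(t,(\sigma,t)\big)-x^*(t).$$
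Extend $\Psi$ continuously to $\mathcal P\times[0,1]$ with $\|\Psi\|_\infty\le\varepsilon$, and let $r$ be given by Lemma 3.

If $H$ solved (5), then (10) would hold on a subset of $E'$ of positive measure. On that subset,
$$H(t)=e(\delta_H,t)\notin\Sigma\big(t,\psi(t,(\delta_H,t))\big)=\Sigma(t,x_H(t)),$$
which contradicts (5). Hence (b) implies (a).

Finally, (d) clearly implies (a). In the monotone case, the closed convex hull of $G_t$ is lower semicontinuous and, by Lemma 1, contained in $S(t,\cdot)$. A lower semicontinuous multifunction on a metric space with nonempty closed convex values in $\mathbb R^m$ has a continuous selection [13]. So (a) implies (d). □

*Remark 3* The isolated road cannot be omitted from (c). Take the cost (2) with $b\equiv1$. Then $S$ is independent of $t$, and (d) fails by (3). Nevertheless every undated law $\rho$ has an equilibrium.

To see this, let $X$ be the compact closed convex hull of the functions $\rho(\cdot,F)$, and for $d\in X$ put $\mathcal D(d)=\{d_H:H(t)\in S(d(t))\text{ a.e.}\}$. The function $d_H$ depends only on the distribution of $H$ in $Y$, affinely and continuously. The admissible distributions consist of a fixed measure, coming from $\{d\ne1\}$, plus an arbitrary nonnegative measure of mass $|\{d=1\}|$ on the segment $S(1)$. So $\mathcal D(d)$ is convex. If $d_n\to d$, the corresponding flows converge a.e. on $\{d\ne1\}$ and approach $S(1)$ on $\{d=1\}$. So $\mathcal D$ has a closed graph, and the Fan–Glicksberg theorem [7] gives a fixed point.

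We do not characterize solvability for undated laws on the original network. Also, the laws constructed in Theorem 4 are only claimed to be continuous.

## 5 Applications to dynamic traffic equilibrium problems

Condition (L) concerns only the static problem. We verify it first for two classes of costs.

**Theorem 5** *Condition (L) holds, and hence every dated demand law has an equilibrium, in each of the following cases:*

(i) *for a.e. $t$, the set $S(t,d)$ is finite for all $d\in\Omega(t)$;*

(ii) *$C(t,F)=\Delta^{\top}c(t,\Delta F)$, where $\Delta$ is the link-path incidence matrix and each link cost $c_a(t,\cdot)$ is a continuous nondecreasing function of the flow on that link alone.*

*Proof* Fix $t$, admissible in case (i).

(i) We use the degree of the natural map (see Ref. [5]). With $P$ denoting metric projection, $S(t,d)$ is the zero set of
$$F\mapsto F-P_{K(t,d)}\big(F-C(t,P_YF)\big).$$
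This map is jointly continuous in $(d,F)$ and is a bounded perturbation of the identity. Its local degrees at its zeros therefore add up to $1$. Let $G_t(d)\ne\emptyset$ be the set of zeros with nonzero local degree. The degree on a small ball around such a zero is unchanged when $d$ is replaced by a nearby $d'$. By additivity, that ball meets $G_t(d')$. So $G_t$ is lower semicontinuous.

(ii) We use an exchange argument of the kind familiar from proximity theorems in separable convex programming [9]. For $\varepsilon>0$, the strongly monotone cost $C(t,F)+\varepsilon F$ has a unique static equilibrium $F_\varepsilon(d)$. Let $F=F_\varepsilon(d)$, $F'=F_\varepsilon(d')$ and $w=F'-F$. Let $Q$ be the closed cone of vectors $v$ such that each entry of $(v,\Delta v)$ is zero or has the sign of the corresponding entry of $(w,\Delta w)$.

If $v\in Q$ and $\Phi v=0$, then $F+sv\in K(t,d)$ and $F'-sv\in K(t,d')$ for small $s>0$. The two variational inequalities give
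$$\langle c(t,\Delta F')-c(t,\Delta F),\Delta v\rangle+\varepsilon\langle w,v\rangle\le0,$$
which forces $v=0$. By compactness, $\|v\|\le\kappa\|\Phi v\|$ on $Q$. Only finitely many cones occur, so $\kappa$ can be chosen to depend only on $\Delta$ and $\Phi$. Since $w\in Q$, every $F_\varepsilon$ is $\kappa$-Lipschitz. By the Arzelà–Ascoli theorem, these maps converge along a sequence $\varepsilon\to0$ to a Lipschitz selection of $S(t,\cdot)$. □

We turn to linear costs $C(t,F)=AF+B(t)$. For a set $I$ of paths, let $\mathbb R^I$ be the space of vectors vanishing outside $I$, and let $N_I=\mathbb R^I\cap\ker\Phi$. Call $I$ *regular* if no nonzero $v\in N_I$ satisfies $Av\perp N_I$.

The *free set* of $F\in S(t,d)$ is $I=\{i:\lambda_i(t)<F_i<\mu_i(t)\}$, and it satisfies $AF+B(t)\perp N_I$. Suppose that $F\in S(t,d)$ and $F'\in S(t,d')$ have the same regular free set $I$ and agree outside it. Then $F'-F$ lies in the subspace $\{w\in\mathbb R^I:Aw\perp N_I\}$, on which $\Phi$ is injective. Hence
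$$\|F'-F\|\le\kappa\|d'-d\|,\tag{12}$$
with $\kappa$ depending only on $A$ and $\Phi$.

*Remark 4* Regularity of $I$ means that a polynomial in $A$ does not vanish, and it holds for the identity matrix. So for almost every $A\in\mathbb R_+^{m\times m}$, monotone or not, all sets are regular. By (12), every $S(t,d)$ is then finite, and Theorem 5 gives an equilibrium for all $B,\lambda,\mu$ and all dated laws.

Among monotone matrices, the exceptional ones can be identified exactly. Consider the condition

**(A)** for every set $I$ of paths and every $v\in N_I$, if $Av\perp N_I$ then $Av\perp\mathbb R^I$.

In traffic terms, suppose that a rerouting within $I$ changes the costs of the paths of $I$ by amounts which depend only on their O/D pair. Condition (A) requires these amounts to be zero.

**Theorem 6** *Let $A\in\mathbb R_+^{m\times m}$ satisfy $\langle Av,v\rangle\ge0$ for all $v\in\mathbb R^m$. The cost $AF+B(t)$ has an equilibrium for all continuous $B\ge0$ and $0\le\lambda<\mu$ and all dated demand laws if and only if (A) holds.*

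*Proof* If $v\in N_I$ and $Av\perp N_I$, then $\langle Av,v\rangle=0$. Since $A+A^\top$ is positive semidefinite, this gives
$$A^\top v=-Av.\tag{13}$$

Assume (A) and fix $t$. For each nonregular $I$, choose $0\ne v_I\in N_I$ with $Av_I\perp N_I$. By (A) and (13), $A^\top v_I$ vanishes on $I$. If a static equilibrium $F$, for any demand, has free set $I$, then
$$\langle B(t),v_I\rangle=-\langle F,A^\top v_I\rangle.$$
The right side involves only coordinates of $F$ which are at a bound, so it takes finitely many values. Thus all free sets are regular, unless $B(t)$ belongs to a certain finite union of hyperplanes.

Suppose that $B(t)$ lies outside this union. By (12), each $S(t,d)$ is finite, and being convex it is a single point. The map $S(t,\cdot)$ is continuous by Lemma 1. It is $\kappa$-Lipschitz on each of finitely many sets which cover the convex set $\Omega(t)$, and hence on all of $\Omega(t)$. An arbitrary $B(t)$ is a limit of nonnegative vectors outside the union, and $\kappa$ does not depend on them. The Arzelà–Ascoli theorem then gives a Lipschitz selection of $S(t,\cdot)$. So Theorem 3 applies.

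Conversely, let $I$ and $v$ violate (A), with $|v_i|\le\frac12$ for all $i$. Add to $I$ one path of each O/D pair which it does not meet; this leaves $N_I$ unchanged. Now $\Phi$ maps $\mathbb R^I$ onto $\mathbb R^l$, and there is $p\ne0$ with $\langle Av,w\rangle=\langle p,\Phi w\rangle$ for $w\in\mathbb R^I$. By (13),
$$\langle Aw,v\rangle=-\langle p,\Phi w\rangle\quad\text{for }w\in\mathbb R^I.\tag{14}$$
Choose $z\in\mathbb R^I$ with $\Phi z=p$.

Take $\lambda=0$ and $\mu=(2,\dots,2)$. Let $F^*$ be the indicator vector of $I$, and let $d^*=\Phi F^*\in\Omega(t)$. Let $\beta$ exceed every entry of $A\mu$. Put $B_i=\beta-(AF^*)_i$ for $i\in I$, and $B_i=2\beta$ otherwise. Then $AF^*+B\perp N_I$, and at every feasible flow the paths of $I$ are strictly cheaper than all others. For demands near $d^*$, each O/D pair has an unsaturated path in $I$, so all static equilibria lie in $\mathbb R^I$.

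Let $s\ne0$ be small, let $F\in S(t,d^*+sp)$, and put $w=F-F^*$. Test the variational inequality with the feasible flow $F^*+sz+(\operatorname{sgn}s)v$. By (14) and monotonicity,
$$0\le\langle Aw,\ sz+(\operatorname{sgn}s)v-w\rangle\le s\langle Aw,z\rangle-|s|\,\|p\|^2.$$
So $\langle A(F-F^*),z\rangle$ is at least $\|p\|^2$ for $s>0$ and at most $-\|p\|^2$ for $s<0$. For every $t$, therefore, no selection of $S(t,\cdot)$ is continuous at $d^*$. By Theorem 4, some dated demand law has no equilibrium. □

*Remark 5* Condition (A) holds for the positive definite matrices considered in Ref. [2]. By (13), it also holds for all symmetric nonnegative definite matrices. More generally, it holds whenever $\langle Av,v\rangle=0$ implies $Av=0$; this is the class of positive semidefinite plus matrices, whose linear maps are paramonotone in the sense of Ref. [11]. It fails for the matrix in (2), with $I=\{1,2\}$, $v=(1,-1)$ and $Av=(1,1)$.
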